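# The Information Projection in Moment Inequality Models: Sparse Dual Representation and Optimal Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tabri (2021) represents the information projection under infinitely many moment inequalities through a dual problem and approximates it by finite programs. That work assumes precompactness and a positivity condition, and it gives no rate. We prove existence and convergence without either condition, and we determine how many inequalities a finite program needs. For a class of $[0,1]$-valued functions, let $\Lambda_j$ be the supremum, over all distributions and all $j$ members of the class, of the least eigenvalue of their covariance matrix. For every such class, the worst-case number of inequalities needed for accuracy $\epsilon$, among models with multiplier mass at most $\alpha$, equals $\min_j\{j+\alpha^2\Lambda_j/\epsilon\}$ up to absolute constants. An exchange algorithm attains this number. The upper bound extends to unbounded moment functions and to models whose dual has no solution. For dominance of order $r$, the optimal error with $k$ inequalities is of order $k^{-2r}$.

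OR/MS Subject Classification: (i) Probability: entropy; (ii) Programming: infinite-dimensional, rates of approximation.

## 1 Introduction

Stochastic dominance orderings, conditional moment inequalities, and censored observations each restrict a probability distribution (PD) through infinitely many inequalities. Given a reference PD $Q$ on $(\Omega,\mathcal F)$, the $I$-projection incorporates such restrictions by solving

$$
\text{minimize}\quad m(p)=\int p\log p\,dQ\qquad\text{subject to}\quad\int f_\gamma\,p\,dQ\le0\quad\forall\gamma\in\Gamma \tag{1.1}
$$

over $Q$-densities $p$. A numerical method can retain only finitely many of the inequalities, and each retained inequality adds a choice variable to the dual.

Theorem 1 of Tabri (2021) asserts that (1.1) has an exponential family solution whose exponent is a limit of positive combinations of binding moment functions. Theorem 3 there discretizes the dual by partitioning the moment functions into cells of small $L_1(Q)$-diameter. Neither result says how many terms are needed. For entropic optimal transport, Tabri (2025, Proposition 2.3) gives an error bound that is linear in the diameter and exponential in a bound $\alpha$ on the mass of the multiplier. For general bounded classes, sampling and greedy arguments reach accuracy $\epsilon$ with $O(\alpha^2/\epsilon)$ terms (Pisier, 1981; Shalev-Shwartz et al., 2010).

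We obtain the optimal count for every bounded class. Specifically, we prove that

1. existence and approximation require only feasibility and one-sided exponential moments of each moment function, and covariance eigenvalues bound the number of terms (Theorem 1);
2. under Tabri's compactness and integrability conditions, the dual has a solution exactly when the optimal value changes at a finite rate as the constraints are relaxed, and the terms can then be chosen among the binding functions (Theorem 2);
3. our count is optimal up to an absolute constant for each bounded class separately (Theorem 3); and
4. an exchange algorithm attains it (Theorem 4).

The quantitative statements and their optimality are the contribution. The qualitative statements adapt classical arguments, credited in Section 5.1. That section also shows that Theorem 1 of Tabri (2021) needs two corrections, which Theorem 2 supplies.

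Our method adds a concave penalty to the dual, in a form proposed for neural networks by Pieper and Petrosyan (2020). The Hessian of the dual objective is a covariance matrix. At a local minimizer it must outweigh the concavity of the penalty in all small coordinates simultaneously, which limits their number.

Section 2 previews the results for random intervals, and Section 3 fixes notation. Section 4 contains the theorems and their proofs. Section 5 compares them with earlier work, and Section 6 evaluates the count for the standard models. Technical lemmas are in the Appendix.

## 2 Illustrative Example: Selections of a Random Interval

Suppose a process variable in $[0,1]$ is known only to lie in a random interval with capacity functional $\sigma$. By Artstein (1983), its distribution satisfies $P(C)\le\sigma(C)$ for all closed intervals $C$. Tabri (2021, Section 6) discretizes both endpoints of $C$, so cells of diameter $\epsilon$ require on the order of $\epsilon^{-2}$ choice variables.

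For intervals, $\Lambda_j$ has order $1/j$. If the model has a multiplier of mass $\alpha$, then $O(1+\alpha\epsilon^{-1/2})$ well-chosen intervals therefore give the optimal value to within $\epsilon$. The constant does not depend on $Q$ or $\sigma$.

There is also a guarantee when no multiplier exists. If the optimal value $I_0$ is finite, Theorem 4 produces an exponential family density with $O(k)$ terms and entropy at most $I_0$ that violates no inequality by more than $O(\sqrt{I_0}/k)$.

## 3 Setup and Preliminaries

Densities are taken with respect to $Q$, and $D(p\|q)=\int p\log(p/q)\,dQ$. Let $m(p)<\infty$, and let $y$ be real-valued with $\int e^y\,dQ<\infty$. Young's inequality gives $\int y^+p\,dQ<\infty$, so $\int yp\,dQ$ is defined in $[-\infty,\infty)$. Moreover,

$$
0\le D\Big(p\,\Big\|\,\frac{e^y}{\int e^y\,dQ}\Big)=m(p)-\int yp\,dQ+\log\int e^y\,dQ. \tag{3.1}
$$

We use three further standard facts.

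* The set $\mathcal K_c$ of densities with $m(p)\le c$ is convex, norm-closed and uniformly integrable. It is therefore weakly compact in $L_1(Q)$.
* If $X\subset L_1(Q)$ is norm-compact, so is $\overline{\mathrm{co}}(X)$. Its elements are the weak integrals $\int_Xv\,d\mu(v)$ of Radon probability measures $\mu$ on $X$ (Rudin, 1991, Theorems 3.20 and 3.28).
* If $v$ takes values in an interval of length one, then $\log\int e^{tv}\,dP\le t\int v\,dP+t^2/8$ (Hoeffding's lemma).

We write $\lambda_{\min}$ for the least eigenvalue and $\asymp$ for equality up to constant factors.

## 4 Main Results

Let $\mathcal V=\{-f_\gamma:\gamma\in\Gamma\}$. For $F\subset\mathcal V$ and $\eta\ge0$, put

$$
\mathcal M_F(\eta)=\Big\{p:\ m(p)<\infty,\ \int vp\,dQ\ge-\eta\ \ \forall v\in F\Big\},\qquad I_F(\eta)=\inf_{\mathcal M_F(\eta)}m .
$$

We omit the subscript when $F=\mathcal V$, and write $\mathcal M=\mathcal M(0)$ and $I_0=I(0)$.

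**Assumption 1.** (i) $\int e^{av}\,dQ<\infty$ for each $v\in\mathcal V$ and $a>0$, and (ii) $\mathcal M\ne\emptyset$.

Part (i) is Assumption 3 of Tabri (2021) without uniformity in $v$. Part (ii) is necessary, and it is weaker than Assumption 1(iii) there. The effect of relaxing the constraints is measured by

$$
\Delta(\eta)=I_0-I(\eta),\qquad \alpha_0=\sup_{\eta>0}\Delta(\eta)/\eta\in[0,\infty].
$$

Let $\Xi$ be the set of finitely supported positive measures $\xi=\sum_v\xi_v\delta_v$ on $\mathcal V$. Write $|\xi|$ for the mass of $\xi$ and $\#\xi$ for its number of atoms, and define

$$
y_\xi=\sum_v\xi_vv,\qquad L(\xi)=\log\int e^{y_\xi}\,dQ,\qquad p_\xi=e^{y_\xi-L(\xi)},\qquad \operatorname{gap}(\xi)=I_0+L(\xi).
$$

By (3.1), $\operatorname{gap}(\xi)\ge0$. If $p_Q$ solves (1.1), then (3.1) and Pinsker's inequality give

$$
\tfrac12\|p_Q-p_\xi\|_{L_1(Q)}^2\le D(p_Q\|p_\xi)\le\operatorname{gap}(\xi). \tag{4.1}
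$$

Tabri's finite programs minimize $e^L$ over measures on a prescribed finite set. The error of the best such program with $k$ inequalities is

$$
e_k=\inf\{\operatorname{gap}(\xi):\ \xi\in\Xi,\ \#\xi\le k\}.
$$

By (4.1), this error controls the density as well as the value. We bound it in terms of

$$
\lambda_j(a)=\sup\big\{\lambda_{\min}\big(\mathrm{Cov}_{p_\xi}(v_1,\dots,v_j)\big):\ |\xi|\le a,\ v_1,\dots,v_j\text{ distinct atoms of }\xi\big\}\in[0,\infty],
$$

where an empty supremum is zero. These covariances exist by Lemma A.3.

**Theorem 1 (Existence and Sparse Exponential Family Approximation).** *Suppose Assumption 1 holds.*

1. *Problem (1.1) has a unique solution $p_Q$. Moreover, $\Delta(\eta)\to0$ as $\eta\downarrow0$, and $e_k\to0$ as $k\to\infty$.*
2. *Let $\eta>0$, $b>\Delta(\eta)$, $j\ge1$ and $\lambda>\lambda_j(2b/\eta)$. Then some $\xi\in\Xi$ satisfies*
$$
\operatorname{gap}(\xi)\le b,\qquad|\xi|\le\frac{2b}{\eta},\qquad\#\xi\le j-1+\frac{4\lambda b}{\eta^2}. \tag{4.2}
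$$
3. *If $\alpha_0<\alpha<\infty$ and $1\le j\le k+1$, then*
$$
e_k\le\frac{4\alpha^2\lambda_j(2\alpha)}{k+2-j}. \tag{4.3}
$$

*Proof.* All three parts use one penalized program. Fix a finite $F\subset\mathcal V$, $\eta>0$ and $\lambda\ge0$, and set

$$
\varphi(x)=\int_0^x\max\{\eta-\lambda u,\ \eta/2\}\,du,\qquad J(\xi)=L(\xi)+\sum_v\varphi(\xi_v). \tag{4.4}
$$

By Lemma A.3, $J$ is continuous on $\mathbb R_+^F$. Since $J(\xi)\ge-I_0+\eta|\xi|/2$, it has a minimizer there.

Let $\xi$ be any local minimizer. By Lemma A.3, the first-order conditions read $\int vp_\xi\,dQ\ge-\varphi'(\xi_v)$ for $v\in F$, with equality when $\xi_v>0$. Also, $m(p_\xi)=\int y_\xi p_\xi\,dQ-L(\xi)$. Hence

$$
p_\xi\in\mathcal M_F(\eta)\qquad\text{and}\qquad\operatorname{gap}(\xi)+\sum_v\xi_v\varphi'(\xi_v)=I_0-m(p_\xi). \tag{4.5}
$$

We claim that

$$
I_0-m(p_\xi)\le b\ \text{ and }\ \lambda>\lambda_j(2b/\eta)\quad\Longrightarrow\quad\xi\text{ satisfies (4.2)}. \tag{4.6}
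$$

The first two bounds in (4.2) follow from (4.5), because $\operatorname{gap}\ge0$ and $\varphi'\ge\eta/2$. For the third, let $h=\eta/(2\lambda)$ and $S=\{v:0<\xi_v<h\}$. On $(0,h)$ we have $\varphi''=-\lambda$. The second-order condition in the coordinates of $S$ is therefore

$$
\mathrm{Cov}_{p_\xi}\big((v)_{v\in S}\big)-\lambda\,\mathrm{Id}\succeq0.
$$

If $S$ had $j$ or more elements, a principal submatrix would give $\lambda_j(2b/\eta)\ge\lambda$. Thus $S$ has at most $j-1$ elements. Every other atom has weight at least $h$, so there are at most $|\xi|/h\le4\lambda b/\eta^2$ of them. This proves (4.6).

**Part 1.** Lemma A.2 gives existence and $\Delta(\eta)\to0$. Strict convexity of $m$ gives uniqueness.

Given $b>\Delta(\eta)$, the same lemma provides a finite $F$ with $I_F(\eta)\ge I_0-b$. By (4.5), a minimizer of $J$ on $\mathbb R_+^F$ then has $I_0-m(p_\xi)\le b$. Taking $\lambda=0$, we obtain $\xi\in\Xi$ with

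$$
\operatorname{gap}(\xi)+\eta|\xi|\le b. \tag{4.7}
$$

Since $b$ can be made arbitrarily small, $e_k\to0$.

**Part 2.** Choose $F$ as in Part 1, minimize $J$ with the given $\lambda$, and apply (4.6).

**Part 3.** We may assume $\lambda_j(2\alpha)<\infty$. Take $\lambda>\lambda_j(2\alpha)$, $\eta>4\lambda\alpha/(k+2-j)$ and $b=\alpha\eta>\Delta(\eta)$. Part 2 gives $\#\xi<k+1$, so $e_k\le\alpha\eta$. Now let $\eta$ and $\lambda$ decrease to their lower limits. ∎

We next turn to exact representation, using Assumptions 2 and 3 of Tabri (2021).

**Assumption 2.** $\mathcal V$ is precompact in $L_1(Q)$, and $\sup_{v\in\mathcal V}\int e^{av}\,dQ<\infty$ for all $a>0$.

By convexity and Fatou's lemma, the same exponential bounds hold on $\overline{\mathrm{co}}(\mathcal V)$. Lemma A.1 then gives

$$
\int yp\,dQ\ge-\eta\qquad\forall y\in\overline{\mathrm{co}}(\mathcal V),\ p\in\mathcal M(\eta). \tag{4.8}
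$$

In particular, closing $\mathcal V$ changes none of the sets $\mathcal M(\eta)$, so we take $\mathcal V$ closed in the next theorem. Tabri's dual domain and set of binding functions are then

$$
\mathcal D=\bigcup_{\alpha\ge0}\alpha\,\overline{\mathrm{co}}(\mathcal V),\qquad B=\Big\{v\in\mathcal V:\int vp_Q\,dQ=0\Big\}.
$$

**Theorem 2 (Representation by Binding Moments).** *Suppose Assumptions 1 and 2 hold and $\mathcal V$ is closed.*

1. *We have $\inf_{y\in\mathcal D}\int e^y\,dQ=e^{-I_0}$. The infimum is attained if and only if $\alpha_0<\infty$. Any minimizer $y_0$ satisfies $p_Q=e^{y_0}/\int e^{y_0}\,dQ$.*
2. *If $\alpha_0<\infty$ and $I_0>0$, then $y_0=\alpha_0\int v\,d\mu(v)$ for a probability measure $\mu$ with $\mu(B)=1$, and no positive measure on $\mathcal V$ of smaller mass represents $y_0$. The bound (4.3) remains true when all atoms are required to lie in $B$.*

*Proof.* **Part 1.** By (3.1) and (4.8),

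$$
I(\eta)\ge-\alpha\eta-\log\int e^y\,dQ\qquad\forall y\in\alpha\,\overline{\mathrm{co}}(\mathcal V). \tag{4.9}
$$

The case $\eta=0$, together with $e_k\to0$, identifies the infimum. If it is attained in $\alpha\,\overline{\mathrm{co}}(\mathcal V)$, then (4.9) gives $\alpha_0\le\alpha$.

Conversely, let $\alpha_0<\infty$. Apply (4.7) with $\eta=1/n$ and $b=(\alpha_0+1/n)/n$. This gives $\xi_n$ with $|\xi_n|\le\alpha_0+1/n$ and $\operatorname{gap}(\xi_n)\to0$. By compactness, a subsequence of $y_{\xi_n}$ converges to some $y_0\in\alpha\,\overline{\mathrm{co}}(\mathcal V)$ with $\alpha\le\alpha_0$. Fatou's lemma shows that $y_0$ is a minimizer, and hence $\alpha=\alpha_0$.

For any minimizer, (3.1) and (4.8) give $D(p_Q\|e^{y_0+I_0})=-\int y_0p_Q\,dQ\le0$. Therefore $p_Q=e^{y_0+I_0}$ and $\int y_0p_Q\,dQ=0$.

**Part 2.** Part 1 gives $y_0=\alpha_0\int v\,d\mu(v)$ and the minimality of $\alpha_0$. Since $I_0>0$, we have $\alpha_0>0$.

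Test the weak integral against $\min\{p_Q,n\}$, and apply monotone convergence to positive and negative parts separately. The integrals of the positive parts are uniformly bounded by Lemma A.1. We obtain

$$
\int_{\mathcal V}\Big(\int vp_Q\,dQ\Big)d\mu(v)=\alpha_0^{-1}\int y_0p_Q\,dQ=0.
$$

The inner integral is nonnegative, so $\mu(B)=1$. By separation, $y_0\in\alpha_0\,\overline{\mathrm{co}}(B)$.

Now apply (4.9) to the model defined by $B$ alone. It gives $I_B(\eta)\ge I_0-\alpha_0\eta$. That model therefore has value $I_0$, and its slope is at most $\alpha_0$. Applying Theorem 1 to it proves the last assertion. ∎

To study optimality, fix a nonempty class $\mathcal G$ of measurable functions $g:\Omega\to[0,1]$. A *model over $\mathcal G$* consists of a PD $Q$ and inequalities $\int gp\,dQ\le c(g)$ for $g\in\mathcal G$, with arbitrary real thresholds and $\mathcal M\neq\emptyset$. Such a model satisfies Assumption 1, and

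$$
\lambda_j(a)\le\Lambda_j:=\sup_P\ \sup_{g_1,\dots,g_j\in\mathcal G}\lambda_{\min}\big(\mathrm{Cov}_P(g_1,\dots,g_j)\big)\le\tfrac14,
$$

where $P$ ranges over all PDs. The sequence $\Lambda_j$ is nonincreasing. Define

$$
N(t)=\min_{j\ge1}\{j+t\Lambda_j\}.
$$

Let $k_*(\alpha,\epsilon)$ be the least $k\ge1$ such that $e_k\le\epsilon$ in every model over $\mathcal G$ with $\alpha_0\le\alpha$. Define $k^*(\alpha,\epsilon)$ in the same way for the larger family of models with $\Delta(\epsilon/\alpha)\le\epsilon$. This larger family allows $\alpha_0=\infty$. By Theorem 1, every model belongs to it once $\alpha$ is large enough.

**Theorem 3 (Optimal Discretization of the Dual).** *For every class $\mathcal G$, every $\alpha>0$ and every $\epsilon\in(0,1/4]$,*

$$
10^{-7}\,N(\alpha^2/\epsilon)\le k_*(\alpha,\epsilon)\le k^*(\alpha,\epsilon)\le4\,N(\alpha^2/\epsilon).
$$

*Proof.* **Upper bound.** Let $j$ attain $N(\alpha^2/\epsilon)$, and put $k=j+\lfloor4\alpha^2\Lambda_j/\epsilon\rfloor$. Apply (4.2) with $\eta=\epsilon/\alpha$, letting $b\downarrow\epsilon$ and $\lambda\downarrow\Lambda_j$. The bound on $\#\xi$ eventually falls below $k$, so $e_k\le\epsilon$.

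**Lower bound.** For each $k\ge1$ with $\Lambda_{2k}>0$, we construct a model with $\alpha_0\le\alpha$ and

$$
e_k\ge\tfrac14\min\{\tau,\tau^2\},\qquad\tau=10^{-3}\alpha\sqrt{\Lambda_{2k}/k}. \tag{4.10}
$$

Choose $g_1,\dots,g_{2k}$ whose covariance matrix under some PD has least eigenvalue at least $0.81\Lambda_{2k}$. Lemma A.4 provides a finitely supported PD $P$ and a vector $\theta\in[0,\alpha/(2k)]^{2k}$ such that

$$
\int\Big|\sum_i(\theta_i-\zeta_i)g_i-z\Big|\,dP\ge\tau \tag{4.11}
$$

for all $z\in\mathbb R$ and all $\zeta$ with at most $k$ nonzero coordinates.

Set $c(g_i)=\int g_i\,dP$, and set $c(g)=1$ for all other $g$. Regard $\theta$ as a measure on the functions $v_i=c(g_i)-g_i$, and define $Q$ by $dQ\propto e^{-y_\theta}dP$. Then $dP/dQ=p_\theta$ is feasible, and $m(p_\theta)=-L(\theta)$. By (3.1), $I_0=-L(\theta)$ and $\Delta(\eta)\le|\theta|\eta\le\alpha\eta$.

Let $\#\xi\le k$. Atoms other than the $v_i$ are nonnegative functions, so deleting them does not increase $L$. Call the remaining measure $\zeta$, and put $W=y_\zeta-y_\theta$. Then

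$$
\operatorname{gap}(\xi)\ge\log\int e^W\,dP,\qquad\int W\,dP=0,\qquad\int W^+\,dP\ge\tau/2,
$$

where the last inequality follows from (4.11).

Let $t=\min\{1,\tau\}$, and consider the $P$-density $q=1+t\big(1[W>0]-P(W>0)\big)$. It satisfies $\int q\log q\,dP\le\int(q-1)^2dP\le t^2/4$. Applying (3.1) with reference measure $P$ gives

$$
\log\int e^W\,dP\ge\frac{t\tau}{2}-\frac{t^2}{4}\ge\frac{t\tau}{4}.
$$

This proves (4.10).

Finally, take $k=k_*(\alpha,\epsilon)$. Since $\epsilon\le1/4$, (4.10) forces $\tau^2\le4\epsilon$, which also holds trivially if $\Lambda_{2k}=0$. Hence

$$
N(\alpha^2/\epsilon)\le2k+\alpha^2\Lambda_{2k}/\epsilon\le(2+4\cdot10^6)\,k. \qquad ∎
$$

Because (4.6) holds at every local minimizer, the inequalities can be selected without a partition and without global optimization. Fix $\eta>0$ and $\lambda>\Lambda_j$, let $J$ be as in (4.4), and start from $\xi=0$.

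1. If $\int vp_\xi\,dQ\ge-2\eta$ for all $v\in\mathcal V$, stop. Otherwise choose any $v$ violating this inequality, and put $\xi'=\xi+4\eta\delta_v$.
2. Let $F$ be the set of atoms of $\xi'$. Replace $\xi$ by any local minimizer of $J$ on $\mathbb R^F_+$ with value at most $J(\xi')$. Return to Step 1.

**Theorem 4 (Exchange Algorithm).** *In every model over $\mathcal G$, the algorithm stops after at most $I_0/(2\eta^2)$ insertions. Its output satisfies*

$$
p_\xi\in\mathcal M(2\eta),\qquad m(p_\xi)\le I_0,\qquad\operatorname{gap}(\xi)\le\Delta(2\eta),\qquad\#\xi\le j-1+\frac{4\lambda\Delta(2\eta)}{\eta^2}.
$$

*Proof.* At an insertion, Hoeffding's lemma gives $L(\xi')-L(\xi)<-8\eta^2+2\eta^2$. The penalty increases by at most $4\eta^2$. Each round therefore lowers $J$ by more than $2\eta^2$. Since $J(0)=0$ and $J\ge-I_0$, the bound on the number of insertions follows.

At termination $p_\xi\in\mathcal M(2\eta)$, so $I_0-m(p_\xi)\le\Delta(2\eta)$. The remaining claims follow from (4.5) and (4.6). ∎

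Suppose $\Delta(\epsilon/\alpha)\le\epsilon$. With $2\eta=\epsilon/\alpha$, the best $j$, and $\lambda$ close to $\Lambda_j$, the output has accuracy $\epsilon$ and at most $16N(\alpha^2/\epsilon)$ atoms.

Without information on $\Delta$, one can use $\Delta\le I_0$. For $I_0>0$, the choices $j=k$ and $\eta=2\sqrt{\lambda I_0/k}$ give fewer than $2k$ atoms and violations of at most $4\sqrt{\lambda I_0/k}$.

## 5 Discussion

### 5.1 Theorems 1 and 2

Existence under exponential moments of all orders follows the approach of Csiszár (1975) and Léonard (2010). Convergence along finite subfamilies goes back to Borwein and Lewis (1991). The principle that multipliers exist when the value function has finite slope is due to Gale (1967). The weak integral representation is Tabri's.

Theorem 1 of Tabri (2021) assumes one exponential moment, boundedness of $\mathcal V$ in $L_1(Q)$, and $Q(v>0\ \forall v\in\mathcal V)>0$. The next two examples satisfy these conditions and precompactness, yet that theorem's conclusion fails in both. The first is of the type given by Csiszár (1984), and it explains why we keep Assumption 1(i).

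**Example 1.** Let $Q$ have Lebesgue density proportional to $e^{-\omega}(1+\omega)^{-3}$ on $[0,\infty)$, and let $\mathcal V=\{\omega-2\}$. The function $a\mapsto\int e^{a(\omega-2)}dQ$ on $[0,\infty)$ is finite exactly on $[0,1]$. At $a=1$ the tilted distribution has Lebesgue density $2(1+\omega)^{-3}$ and mean $1<2$. By convexity the dual is minimized at $a=1$, but the resulting distribution is infeasible.

**Example 2.** Let $Q$ be uniform on $[0,1]$, and let $\mathcal V=\{\gamma^2-1[\omega\le\gamma]:0<\gamma\le1/2\}$. The density $p$ equal to $2\omega$ on $[0,1/2]$ and to $3/2$ elsewhere makes every constraint bind. For $0<\delta<1/2$,

$$
u_\delta(\omega):=\log\max\{p(\omega),2\delta\}=\log\tfrac32-\int1[\omega\le\gamma]\,d\nu(\gamma),
$$

where $\nu$ is $d\gamma/\gamma$ on $[\delta,1/2]$ plus an atom of size $\log\frac32$ at $1/2$. The mass of $\nu$ is at most $\log(1/\delta)$, and $\int e^{u_\delta}dQ=1+\delta^2$. Using $y=u_\delta$ in (3.1) gives

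$$
I(\eta)\ge m(p)-\eta\log(1/\delta)-\delta^2.
$$

Thus $p=p_Q$, and the choice $\delta=\sqrt\eta$ gives $\Delta(\eta)=O(\eta\log(1/\eta))$. Every element of $\mathcal D$ is bounded and $\log p_Q$ is not, so by Theorem 2 the dual has no solution. Nevertheless, (4.2) and Proposition 1 below give $e_k=O(k^{-2}\log^2k)$. To see this, take $j=\lceil k/2\rceil$ and let $\eta$ be a large multiple of $k^{-2}\log k$.

### 5.2 Approximation of $I$-Projections

The term $j=1$ in $N$ recovers the count $O(\alpha^2/\epsilon)$ from Maurey's sampling argument (Pisier, 1981) and from greedy optimization (Shalev-Shwartz et al., 2010). The progress estimate in Theorem 4 is the usual one from boosting (e.g., Warmuth et al., 2006). By Theorem 3, the classical count can be improved in order exactly when $\Lambda_j\to0$.

Faster rates are known for approximation in a fixed norm. Makovoz (1996) obtains them from metric entropy, and Siegel and Xu (2024) from smooth parametrizations. Hayakawa (2026) and Neumayer et al. (2026) give related bounds for quadrature with positive weights. Several exponents in Section 6 are familiar from that literature. A direct transfer of such bounds to $L$ by Taylor expansion costs a factor exponential in $\alpha$. Theorem 3 has the correct dependence on $\alpha$, is uniform in $Q$, and supplies a matching lower bound for every class.

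The penalty (4.4) averages the $\ell_1$ penalty and the minimax concave penalty of Zhang (2010). Pieper and Petrosyan (2020) consider this average for least squares, prove that local minimizers have finite support and fit well, and give an insertion and deletion algorithm. Chen et al. (2010) and Liu et al. (2017) use second-order conditions to exclude small coordinates. Our addition is to count the small coordinates through $\lambda_j$, control the others through (4.5), and prove that the total is optimal.

The next example shows that a fixed partition can fall short of the optimal rate.

**Example 3.** Let $Q$ be uniform on $[0,1]$, and impose $P[0,\gamma]\le\frac14+2|\gamma-\frac12|$ for all $\gamma$. The projection for the single constraint $\gamma=\frac12$ has density $\frac12$ on $[0,\frac12]$ and $\frac32$ elsewhere. It satisfies constraint $\gamma$ with slack at least $\frac12|\gamma-\frac12|$, so it equals $p_Q$. The distribution $Q$ violates no constraint by more than $\frac14$. Hence, for $\epsilon\le\frac12$, the density $(1-\epsilon)p_Q+\epsilon$ satisfies all constraints with $|\gamma-\frac12|\ge\epsilon$. By convexity of $m$ and (3.1), any program using only those constraints has gap at least $\epsilon I_0$. An evenly spaced grid of $k$ points can therefore have error of order $1/k$, whereas the optimal worst-case order for this class is $1/k^2$.

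### 5.3 Verification of Assumptions

Suppose a density $\bar p$ has finite entropy and $\int v\bar p\,dQ\ge\delta>0$ for all $v\in\mathcal V$. For $p\in\mathcal M(\eta)$, the mixture $(\delta p+\eta\bar p)/(\delta+\eta)$ is feasible. Convexity of $m$ then gives $\alpha_0\le(m(\bar p)-I_0)/\delta$.

Weaker control of $\Delta$ still gives a rate. If $\Delta(\eta)=O(\eta^\beta)$ with $0<\beta\le1$, and $\Lambda_j=O(j^{-\kappa})$ with $\kappa\ge0$, then (4.2) with $j=\lceil k/2\rceil$ yields

$$
e_k=O\big(k^{-(1+\kappa)\beta/(2-\beta)}\big).
$$

For unbounded classes, $\lambda_j(a)$ is finite when the exponential moments are uniform in $v$ and $\mathcal V$ is bounded in $L_r(Q)$ for some $r>2$. Indeed, the densities $p_\xi\le e^{I_0+y_\xi}$ with $|\xi|\le a$ are then bounded in every $L_s(Q)$ with $s<\infty$, and Hölder's inequality applies.

The optimality statement has limits. It is a worst-case result for bounded classes, and it concerns programs built from members of $\mathcal V$. We have not optimized the constants. Theorem 4 bounds the number of rounds but not the cost of each round.

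## 6 Stochastic Dominance and Random Set Examples

Theorem 3 reduces the approximation problem to the calculation of $\Lambda_j$. In row (a) below, the case $r=1$ means $1[\omega\le\gamma]$.

**Proposition 1.** *The following estimates hold for $t=\alpha^2/\epsilon\ge2$. The constants are absolute, except that they depend on $r$ in (a) and on $d$ in (d).*

| | Class $\mathcal G$ | $\Lambda_j$ | $N(t)$ |
|---|---|---|---|
| (a) | Dominance of integer order $r$: $(\gamma-\omega)_+^{r-1}$, with $\gamma,\omega\in[0,1]$ | $\asymp j^{1-2r}$ | $\asymp t^{1/(2r)}$ |
| (b) | Closed intervals in $[0,1]$ | $\asymp 1/j$ | $\asymp\sqrt t$ |
| (c) | Marginal orders: $1[\omega_i\le\gamma]$ on $[0,1]^d$ | $\asymp\min\{1,d/j\}$ | $\asymp\min\{t,\sqrt{dt}\}$ |
| (d) | Boxes, including orthants, in $\mathbb R^d$ | $O(j^{-1}\log^{2d}(2j))$ | $O(\sqrt t\,\log^dt)$ |
| (e) | Sets of Vapnik–Chervonenkis (VC) dimension $d\ge1$ | $O(j^{-1/d})$ | $O(t^{d/(d+1)})$ |
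| (f) | Sets of infinite VC dimension | $1/4$ | $\asymp t$ |

*Proof.* See Appendix B. ∎

Rows (a)–(c) cover the classes in Examples 1 and 2 and Section 6 of Tabri (2021), after a monotone change of coordinates in (c). By (4.3) and (4.10), the worst-case error in (a) is of order $\alpha^2k^{-2r}$ whenever $\alpha\le k^r$.

Adding complements to a class of sets does not change $\Lambda_j$. Row (d) therefore covers the orthant constraints of Tabri (2025). For these, the error is $O(\alpha_0^2k^{-2}\log^{2d}(2k))$, so the dimension does not affect the power of $k$.

## Appendix A: Intermediate Technical Results

**Lemma A.1.** *Let $\mathcal Y$ be a set of real measurable functions with $M(a)=\sup_{y\in\mathcal Y}\int e^{ay}dQ<\infty$ for all $a>0$. On $\mathcal Y\times\mathcal K_c$, the integral $\int y^+p\,dQ$ is bounded. Moreover, $\int yp\,dQ$ is upper semicontinuous in $p$ for the weak topology, and in $y$ for convergence in $Q$-measure.*

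*Proof.* By (3.1),

$$
\int(y-T)^+p\,dQ\le a^{-1}\big[c+\log(1+e^{-aT}M(a))\big].
$$

Taking $T=0$ gives boundedness. Taking $a$ large and then $T$ large shows that the supremum $\rho_T$ of the left side tends to zero as $T\to\infty$. Consequently,

$$
\int yp\,dQ=\inf_{S,T>0}\Big[\rho_T+\int\max\{-S,\min\{y,T\}\}\,p\,dQ\Big].
$$

Each function in brackets is continuous in each variable, so the infimum is upper semicontinuous in each. ∎

**Lemma A.2.** *Under Assumption 1, every $I_F(\eta)$ is attained, $I(\eta)=\sup_{F\text{ finite}}I_F(\eta)$, and $I(\eta)\to I_0$ as $\eta\downarrow0$.*

*Proof.* By Lemma A.1 applied to singletons, each set $\mathcal K_c\cap\mathcal M_F(\eta)$ is weakly compact. Intersecting over $c>I_F(\eta)$ proves attainment.

Let $c=\sup\{I_F(\eta'):F\text{ finite},\ \eta'>\eta\}\le I(\eta)$. The corresponding sets $\mathcal K_c\cap\mathcal M_F(\eta')$ are nonempty, compact and directed downward. A point of their intersection lies in $\mathcal K_c\cap\mathcal M(\eta)$, so $c=I(\eta)$. Both remaining claims follow, because $I_F(\eta')\le\min\{I_F(\eta),I(\eta')\}$. ∎

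**Lemma A.3.** *Under Assumption 1(i), $L$ is finite and continuous on $\mathbb R_+^F$ for finite $F$. It is twice continuously differentiable in the positive coordinates, with gradient and Hessian equal to the mean and covariance of the atoms under $p_\xi$. At a zero coordinate $v$, its right derivative is $\int vp_\xi\,dQ\in[-\infty,\infty)$.*

*Proof.* By Hölder's inequality, $\exp(a\sum_{v\in F}v^+)$ is integrable for every $a$. For $x\in[1/a,a]$ and $r\in\{0,1,2\}$, we have $|v|^re^{xv}\le C_ae^{(a+1)v^+}$. Dominated convergence gives the first two assertions. The last follows from monotone convergence, since $(e^{tv}-1)/t$ decreases to $v$ as $t\downarrow0$. ∎

The first step of the next proof is the averaging argument of volume sampling (see Avron and Boutsidis, 2013).

**Lemma A.4.** *Let $n=2k$ and $\alpha,\lambda>0$. Suppose $g_1,\dots,g_n$ are bounded and $\Sigma=\mathrm{Cov}_R(g_1,\dots,g_n)\succeq\lambda\,\mathrm{Id}$ for some PD $R$. Then there are a finitely supported PD $P$ and $\theta\in[0,\alpha/n]^n$ such that*

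$$
\int\Big|\sum_i(\theta_i-\zeta_i)g_i-z\Big|\,dP\ge\frac{\alpha}{900}\sqrt{\frac\lambda k}
$$

*for all $z\in\mathbb R$ and all $\zeta\in\mathbb R^n$ with at most $k$ nonzero coordinates.*

*Proof.* We first choose $P$. Draw $\omega_0,\dots,\omega_n$ independently from $R$, and let $X$ be the square matrix with rows $(1,g_1(\omega_l),\dots,g_n(\omega_l))$. For $F\subset\{1,\dots,n\}$, let $X_F$ consist of the constant column and the columns indexed by $F$. Put $d_F=\det(X_F^\top X_F)$ and $d=\det(X^\top X)$.

An $s\times s$ matrix $A$ whose rows are independent copies of $x$ satisfies $E(\det A)^2=s!\det E[xx^\top]$. Together with the Cauchy–Binet formula, this gives

$$
E\,d_F=\frac{(n+1)!}{(n-|F|)!}\det\Sigma_F,
$$

where $\Sigma_F$ is the principal submatrix indexed by $F$.

From now on, let $|F|=k$. The Schur complement of $\Sigma_F$ is at least $\lambda\,\mathrm{Id}$, so $\det\Sigma\ge\lambda^k\det\Sigma_F$. There are fewer than $4^k$ such sets $F$. Some realization therefore satisfies

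$$
\sum_{|F|=k}d_F<\frac{4^k}{k!\,\lambda^k}\,d. \tag{A.1}
$$

In particular, $d>0$. Fix this realization, and let $P$ be uniform on $\omega_0,\dots,\omega_n$.

We next choose $\theta$. Let $u(\theta)\in\mathbb R^{n+1}$ list the values of $\sum_i\theta_ig_i$ at these points, and put $\rho=\alpha\sqrt{\lambda k}/300$. Call $\theta$ *bad for $F$* if $u(\theta)$ lies within $\ell_1$-distance $\rho$ of the column space of $X_F$.

Let $\Pi$ be the orthogonal projection onto the $k$-dimensional orthogonal complement of that column space, and let $U$ be the unit $\ell_1$-ball. If $\theta$ is bad for $F$, then $\Pi u(\theta)\in\rho\,\Pi U$. The vector $\Pi u(\theta)$ is a linear function of the $k$ coordinates of $\theta$ outside $F$. Its Jacobian is $(d/d_F)^{1/2}$, which is at least $(k!\lambda^k/4^k)^{1/2}$ by (A.1).

To bound the volume of $\Pi U$, let $w_0,\dots,w_n$ be the projections of the coordinate vectors. A representation of a point of $\Pi U$ with least $\ell_1$-norm can be chosen to use linearly independent $w_l$. Hence $\Pi U$ is covered by the sets $\mathrm{co}\{\pm w_l:l\in S\}$ with $|S|=k$. Each has volume $2^k|\det(w_l)_{l\in S}|/k!$.

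By Cauchy–Binet, the squares of these determinants sum to one. There are $\binom{2k+1}{k}\le4^k$ of them, so Cauchy–Schwarz gives $\mathrm{vol}_k(\Pi U)\le4^k/k!$.

Now draw $\theta$ uniformly from $[0,\alpha/n]^n$. Using $k!\ge(k/e)^k$, the probability that $\theta$ is bad for $F$ is at most

$$
\frac{(4\rho)^k}{k!}\Big(\frac{4^k}{k!\lambda^k}\Big)^{1/2}\Big(\frac{2k}{\alpha}\Big)^k\le\Big(\frac{16e^{3/2}}{300}\Big)^k<4^{-k}.
$$

Some $\theta$ is therefore bad for no $F$. For this $\theta$, the integral in the statement is at least $\rho/(2k+1)\ge\rho/(3k)$, as required. ∎

## Appendix B: Proof of Proposition 1

The last column follows from the estimates of $\Lambda_j$ by minimizing $j+t\Lambda_j$. We prove those estimates.

*A width bound.* Suppose $g_i=s_i+r_i$ for $i\le j$, where the $s_i$ lie in a space of dimension at most $j/2$ and $\int r_i^2\,dP\le\delta$. The vectors $\theta$ with $\sum_i\theta_is_i=0$ form a space of dimension at least $j/2$. On this space, the variance of $\sum_i\theta_ig_i$ is at most $\int(\sum_i\theta_ir_i)^2dP$, a nonnegative quadratic form of trace at most $j\delta$. Hence

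$$
\lambda_{\min}\big(\mathrm{Cov}_P(g_1,\dots,g_j)\big)\le2\delta. \tag{B.1}
$$

**(a)** Given $P$ and an integer $s\ge1$, cut $[0,1]$ at the points $i/s$ for $0\le i\le s$ and at the $i/s$-quantiles of $P$ for $0<i<s$. There are at most $2s$ cut points. Each open cell between them has length and probability at most $1/s$.

Consider the functions that are arbitrary at the cut points and polynomial of degree less than $r$ on each cell. They form a space of dimension at most $4rs$. Each $g\in\mathcal G$ belongs to this space after being set to zero on at most one cell, where $g\le s^{1-r}$. By (B.1), $\Lambda_j\le2s^{1-2r}$ for $j\ge8rs$.

For the lower bound, let $P$ be uniform, $h=1/(j+1)$ and $\gamma_i=ih$. On the interval of length $h$ centered at $\gamma_i$, the function $\sum_l\theta_lg_{\gamma_l}-z$ equals $\theta_ig_{\gamma_i}$ plus a polynomial of degree less than $r$. By scaling, the integral of its square there is at least $c_r\theta_i^2h^{2r-1}$, with $c_r>0$. Summing over these disjoint intervals gives $\Lambda_j\ge c_rh^{2r-1}$.

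**(b)** An interval splits at most two of the cells in (a), so $\Lambda_j\le4/s$ for $j\ge8s$. The class contains that of (a) with $r=1$, which gives the lower bound.

**(c)** Sum the spaces from (a), with $r=1$, over the $d$ coordinates. This gives $\Lambda_j\le2/s$ for $j\ge8ds$. Under the uniform distribution the covariance matrix is block diagonal across coordinates, so $\Lambda_{ds}\ge c_1/(s+1)$. Monotonicity of $\Lambda_j$ and the bound $\Lambda_j\le1/4$ cover the remaining $j$.

**(d)** We use the dyadic factorization familiar from discrepancy theory (see Matoušek et al., 2020). On each axis, the endpoints of $j$ boxes determine at most $4j+1$ points and open cells. Arrange these in a binary tree with $\ell=\lceil\log_2(4j+1)\rceil+1$ levels. Each box is a disjoint union of at most $(2\ell)^d$ products of dyadic blocks. Each point lies in at most $\ell^d$ such products.

The map $\theta\mapsto\sum_i\theta_ig_i\in L_2(P)$ is therefore a product of two operators whose squared Hilbert–Schmidt norms are at most $j(2\ell)^d$ and $\ell^d$. Its $j$ singular values sum to at most $(j2^d\ell^{2d})^{1/2}$. Hence $\Lambda_j\le2^d\ell^{2d}/j$.

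**(e)** Haussler (1995) shows that a $\delta$-separated subfamily in $L_1(P)$ of a class of VC dimension $d$ has at most $e(d+1)(2e/\delta)^d$ members. Among any $j\ge2$ sets, two therefore have a symmetric difference of probability at most $4e^2j^{-1/d}$. Testing the covariance matrix on their difference gives $\Lambda_j\le2e^2j^{-1/d}$.

**(f)** Let $P$ be uniform on a shattered set of $2^j$ points. The class then contains $j$ independent events of probability $1/2$. ∎
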